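# An asymptotic Pitman–Koopman–Darmois theorem for posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernstein–von Mises theorem approximates the posterior distribution by a member of a finite-dimensional family. We determine the form that such a family must have. The observations are i.i.d., and the likelihood and prior are arbitrary. Suppose that the posterior, rescaled about a fixed point at regularly varying rates, converges in distribution for the total variation metric to a random member of a closed $k$-parameter family. Suppose also that the limiting likelihood is bounded, and that its support is either nonrandom, or star-shaped with dilates that fill a fixed cone. We prove that the prior is then asymptotically homogeneous, and that the limit is an exponential family of order $m\le k$ with an operator-stable natural parameter, truncated by at most $k-m$ random constraints. Every limit of this form arises for some generalised likelihood. For $k=1$ and polynomial rates there are four types: Gamma, Gaussian, stable and truncated. The result applies at boundary points and singular points, and under misspecification. We illustrate the stable type on a power law with an exponential cutoff.

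## 1. Introduction

In a regular parametric model the rescaled posterior distribution is close to a Gaussian distribution whose mean is the only quantity that depends on the data [van der Vaart (1998)]. Several analogues of this Bernstein–von Mises (BvM) theorem are known for nonregular models. When the parameter is an endpoint of the support of the data, the Gaussian is replaced by a shifted exponential distribution [Ibragimov and Has'minskii (1981), Kleijn and Knapik (2012)]. When the true value is on the boundary of an orthant, Bochkina and Green (2014) obtained a polynomially tilted truncated Gaussian distribution multiplied by Gamma distributions, with exponents inherited from the prior. Brunel (2026) treated log-concave posteriors under curved convex constraints.

In each of these results, finitely many statistics describe the whole posterior asymptotically, and this is what makes the approximation usable. Each result is derived from its own expansion of the likelihood. That method cannot tell us which other approximations exist, or whether the conditions placed on the prior are needed.

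For fixed sample sizes the corresponding question has a classical answer. Under smoothness and a common support, only exponential families have sufficient statistics of bounded dimension [Darmois (1935), Koopman (1936), Pitman (1936); see also Dynkin (1951), Barndorff-Nielsen and Pedersen (1968)]. Less is known asymptotically. Ghosh, Ghosal and Samanta (1994) and Ghosal, Ghosh and Samanta (1995) showed, under the Ibragimov–Has'minskii conditions, that the recentred posterior converges exactly when the normalised limiting likelihood is a random translate of a fixed function. This criterion does not identify the function, and it excludes boundary limits whose shape is random. Limits of rescaled i.i.d. experiments are known to be scale invariant [Strasser (1985)], but they are often infinite dimensional. Janssen (1986) studied scale invariance within exponential families, and Balkema, Klüppelberg and Resnick (1999) showed that one-dimensional natural exponential families have only normal and Gamma limit laws. In these last two works the exponential form is assumed.

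In this paper we derive the exponential form from finite dimensionality. We assume that the scaling is regularly varying and that the posterior converges to a random member of a closed $k$-parameter family. We also require a bounded limiting likelihood and a geometric condition on the support, which is automatic when the support is nonrandom. The limiting density must then be proportional to

$$q(x)\exp\{S^T\phi(x)-c(x)\}\,1_K(x).$$

Here $q$, $\phi$ and $c$ are nonrandom and obey exact scaling laws, $S$ is an operator-stable vector of dimension $m\le k$, and at most $k-m$ constraints determine $K$. No smoothness, moment or identifiability condition is placed on the model. The homogeneity of the prior, which Bochkina and Green assume in a particular form, is part of the conclusion.

The classical arguments do not apply to the limit, where there is nothing to differentiate and the randomness may come from Poisson jumps. We instead vary the sizes of blocks of observations, which moves the limiting posterior along continuous paths, and apply the Borsuk–Ulam theorem to many copies of these paths.

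Section 2 describes a simple model whose posterior has none of the limits listed above, and Section 3 sets out the framework. Section 4 contains the main theorem, its consequences and its converse. Section 5 gives examples, Section 6 returns to the motivating model, and Section 7 discusses limitations. The proofs are in the Appendix.

## 2. Motivating example

### 2.1. A power law with exponential cutoff

A standard alternative to a pure power law [Clauset, Shalizi and Newman (2009)] has density

$$L(\theta,y)=\frac{\gamma y^{-1-\gamma}e^{-\theta y}}{M(\theta)},\qquad y\ge1,\quad \theta\ge0, \tag{1}$$

where $M(\theta)$ is the normalising constant. We take $\gamma\in(1,2)$ to be known, and suppose that there is no cutoff, so that the true value is $\theta^\star=0$.

### 2.2. Prior distribution

The prior density is $\theta^{\alpha-1}\pi_0(\theta)$, where $\alpha>0$ and $\pi_0$ is bounded, and is continuous and positive at $0$. This is the boundary behaviour considered by Bochkina and Green.

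### 2.3. Nonstandard features of the model

The true value is on the boundary. The expected score vanishes there, so the Gamma limit does not apply. The Fisher information is infinite, so the truncated Gaussian limit does not apply either. Yet the sample mean is sufficient, and one statistic describes the posterior. A classification of BvM limits must therefore contain a further type.

## 3. Model formulation

### 3.1. Likelihood

Let $Y_1,Y_2,\dots$ be i.i.d. with law $P$ on a measurable space. Each observation contributes a factor $L(\theta,Y_i)$, where $L$ is jointly measurable with values in $[0,\infty)$ and vanishes for $\theta$ outside the parameter set $\Theta\subseteq\mathbb R^p$. We do not require $L(\theta,\cdot)$ to be a probability density, so misspecified models and generalised likelihoods are included. The model is *correctly specified* if $L(\theta,\cdot)$ is a probability density for each $\theta\in\Theta$ and $L(\theta^\star,\cdot)$ is the density of $P$.

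### 3.2. Bayesian formulation

The prior is any $\sigma$-finite measure for which the posterior is well defined with probability tending to one. Fix $\theta^\star\in\mathbb R^p$ and invertible matrices $A_n$, and put $x=A_n(\theta-\theta^\star)$. Let $q_n$ and $F_n$ be the Lebesgue densities of the absolutely continuous parts of the prior and posterior distributions of $x$. Then

$$F_n\propto q_nZ_n,\qquad Z_n(x)=\prod_{i=1}^nL(\theta^\star+A_n^{-1}x,Y_i).$$

## 4. The form of a finite-dimensional limit

### 4.1. Notation and assumptions

Sets and functions that agree Lebesgue almost everywhere are identified. Convergence in measure is local, and $f\propto g$ means that $f=\kappa g$ for some $\kappa\in(0,\infty)$. For a matrix $H$ we write $t^H=\exp(H\log t)$.

**Assumption R** (Rates). There is a real matrix $H$ such that $A_{n'}A_n^{-1}\to\delta_t:=t^H$ whenever $n,n'\to\infty$ and $n'/n\to t\in(0,\infty)$.

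**Assumption C** (Convergence). As a random element of $L^1(\mathbb R^p)$, $F_n$ converges in distribution to a random probability density $F$.

**Assumption G** (Geometry of the support). Let $K=\{F>0\}$. There is a nonrandom set $D$ such that, almost surely, $\delta_tK$ increases with $t$ and $\bigcup_{N\ge1}\delta_NK=D$.

**Assumption F** (Finite dimension). There are a closed set $\mathcal F\subset L^1(\mathbb R^p)$ of probability densities and a continuous one-to-one map $\tau:\mathcal F\to\mathbb R^k$ such that $F\in\mathcal F$ almost surely.

Assumption R holds if $A_n$ is diagonal with entries $n^{h_j}$ multiplied by slowly varying factors. We say that a function $g$ has *degree* $a$ if $g\circ\delta_t=t^ag$ for all $t>0$.

Assumptions C and F express the conclusion of a BvM theorem. Assumption C holds if the posterior is within total variation distance $o_P(1)$ of $f_{T_n}$, where $T_n$ converges in distribution and $t\mapsto f_t$ is continuous. Assumption F holds for Gaussian, shifted exponential and uniform families. By the Menger–Nöbeling embedding theorem it holds, for some $k$, for every closed family of finite topological dimension. Closedness cannot simply be dropped, since every law on $L^1$ is carried by a zero-dimensional set.

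Assumption G says that the support is star-shaped about $\theta^\star$ and that its dilates fill a fixed cone. Note that $\delta_tD=D$ for all $t$.

### 4.2. The main result

We begin with two preliminary results. The first removes Assumption G in the classical case of a common support. The second concerns the prior.

**Lemma 1.** *If Assumptions R and C hold and $K$ is nonrandom, then Assumption G holds with $K=D$.*

**Proposition 1.** *Under Assumptions R, C and G, there are constants $C_n>0$ and a function $q:D\to(0,\infty)$ of some degree $d\in\mathbb R$ such that $q_n/C_n\to q$ in measure on $D$.*

We set $q=0$ outside $D$, and call $Z=F/q$ on $D$ the *limiting likelihood*.

**Theorem 1.** *Let Assumptions R, C, G and F hold, and suppose that $Z$ is almost surely essentially bounded. Then there are an integer $0\le m\le k$, nonrandom functions $\phi:D\to\mathbb R^m$ and $c:D\to\mathbb R$ with $1,\phi_1,\dots,\phi_m$ linearly independent, and a random vector $S\in\mathbb R^m$ such that, almost surely,*

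$$F(x)\propto q(x)\exp\{S^T\phi(x)-c(x)\}\,1_K(x). \tag{2}$$

*They can be chosen to have the following properties, where $(S_i,K_i)$ are independent copies of $(S,K)$.*

*(a) For an $m\times m$ matrix $B$ and a continuous function $\beta$,*

$$\phi\circ\delta_t=t^B\phi,\qquad c\circ\delta_t=tc+\beta(t)^T\phi,\qquad t>0. \tag{3}$$

*If $1$ is not an eigenvalue of $B$, then $\beta=0$.*

*(b) The vector $S$ is not concentrated on an affine hyperplane, and for every $N$,*

$$\Big(\sum_{i=1}^NS_i,\ \bigcap_{i=1}^NK_i\Big)\overset{d}{=}\big(N^{B^T}S-\beta(N),\ \delta_N^{-1}K\big). \tag{4}$$

*Thus $S$ is operator-stable. The eigenvalues of $B$ have real parts at least $1/2$, and $S$ is Gaussian if and only if all these real parts equal $1/2$.*

*(c) For every $N$, almost surely, $\bigcap_{i\le N}K_i$ is the intersection of at most $k-m$ of the sets $K_i$. The empty intersection is understood to be $D$.*

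The proof is in Appendix A.1.

**Remark 1.** Split the sample into $N$ equal blocks. By (4), the blocks act on the limit in only two ways: their vectors $S_i$ are added, and their supports are intersected. By (c), at most $k-m$ blocks determine the support, however large $N$ is. The $k$ parameters are thus shared between sums and extremes.

For a nonrandom support, the conclusion can be stated directly in terms of the observations.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $K$ is nonrandom. Let $f_s$ be the density on $D$ proportional to $q\exp(s^T\phi-c)$, whenever this is integrable. Then there are functions $s_n$ with values in $\mathbb R^m$ such that $S_n=\sum_{i\le n}s_n(Y_i)$ converges in distribution to $S$, and*

$$\|F_n-f_{S_n}\|_1\to0\quad\text{in probability}.$$

### 4.3. Limits with one parameter

**Corollary 2.** *Let the conditions of Theorem 1 hold with $k=1$, and let the eigenvalues of $H$ have positive real parts. Then $F$ has one of the following forms on $D$.*

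1. *Gamma type: $F\propto qe^{-c}$ is nonrandom, $c$ has degree one, and $c(x)\sim\Gamma(d+\operatorname{tr}H,1)$ when $x$ has density $F$.*
2. *Gaussian type: $F\propto qe^{S\phi-c}$, where $S\sim N(0,1)$, $\phi$ has degree $1/2$ and $c$ has degree one.*
3. *Stable type: $F\propto qe^{S\phi-c}$, where $S$ is stable with index $\gamma\in(0,2)$ and $\phi$ has degree $1/\gamma$. If $\gamma\ne1$, then $c$ has degree one. If $\gamma=1$, then $c\circ\delta_t=tc+\beta_0(t\log t)\phi$ for a constant $\beta_0$.*
4. *Truncated type: $F\propto qe^{-c}1\{\psi<W\}$, where $W$ is standard exponential, and $c$ and $\psi\ge0$ have degree one.*

For example, let $p=1$, $D=(0,\infty)$ and $A_n=n$. Then $q(x)\propto x^{\alpha-1}$ with $\alpha=d+1$, and a function of degree one is linear. The nonrandom limit in case 1 is therefore exactly the Gamma distribution of Bochkina and Green.

### 4.4. Correctly specified models

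Write

$$Z^0=\exp(S^T\phi-c)1_K,\qquad \Lambda_n(x)=Z_n(x)/Z_n(0).$$

The next result reverses the usual implication, in which an expansion of the likelihood ratio yields a BvM theorem.

**Proposition 2.** *Let the conditions of Theorem 1 hold in a correctly specified model. Suppose that $\log\Lambda_n(x_n)=O_P(1)$, where $x_n$ is a draw from the posterior. Then $\Lambda_n$ converges in distribution to $Z^0$, for the topology of convergence in measure on $D$, and $\mathbb EZ^0(x)\le1$ for almost every $x$.*

*Suppose in addition that $K=D$, and that no $a\neq0$ satisfies $a^T\phi\ge0$ on $D$. Then $S\sim N(0,\Sigma)$ and*

$$F\propto q\exp\{S^T\phi-\tfrac12\phi^T\Sigma\phi-\kappa\},$$

*where $\kappa\ge0$ has degree one.*

In this setting, with a common support, a non-Gaussian $S$ can occur only if the range of $\phi$ lies in a half-space. In that sense the stable type is a boundary phenomenon.

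### 4.5. Attainability

**Proposition 3.** *Let $\delta_t=t^H$, let $D$ be invariant under $\delta_t$, and let $q>0$ on $D$ have some degree. Suppose that $\phi$, $c$ and $(S,K)$, with $K\subseteq D$, satisfy (3) and (4), and that $0<\int qZ^0<\infty$ almost surely. Then there is a model as in Section 3, with $A_n=\delta_n$, in which $F_n$ has the law (2) for every $n$. If $\mathbb EZ^0\le1$, the model can be taken to be correctly specified.*

The corollaries and Propositions 2 and 3 are proved in Appendix A.2.

## 5. Examples

**Example 1** (Boundary of an orthant). Consider Theorem 1 of Bochkina and Green (2014) for i.i.d. data, when the score in the regular directions has a finite nonsingular covariance. In their notation $x=(v_0,v_1)$, and $H=\operatorname{diag}(\frac12I,I)$. Their limit is (2) with

$$q=\prod_jx_j^{\alpha_j-1},\qquad\phi=v_0,\qquad c=\tfrac12v_0^T\Omega_{00}v_0+a_1^Tv_1,\qquad B=\tfrac12I,$$

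where the product is over the boundary coordinates. Proposition 1 shows that asymptotic homogeneity of the prior is necessary for a limit of this kind. The limit of Brunel (2026) under curved constraints has $\phi$ and $c$ of the same form, and $D$ is a curved set invariant under $\delta_t$.

**Example 2** (Moving supports). Take a flat prior and $A_n=n$. If $Y_i-\theta$ is standard exponential, then $F\propto e^x1\{x_+<W\}$, which is of truncated type. If $Y_i$ is uniform on $(\theta,\theta+1)$, then $F$ is uniform on $(-W_1,W_2)$ for independent standard exponential $W_1,W_2$. Here $k=2$ and $m=0$, and the bound in Theorem 1(c) is attained by the blocks containing the smallest and largest observations.

**Example 3** (Singular model). Let $Y_i\sim N(\theta^2,1)$, with $\theta^\star=0$, a flat prior and $A_n=n^{1/4}$. Then $F\propto\exp(Sx^2-x^4/2)$ with $S\sim N(0,1)$. This limit is of Gaussian type, although it is bimodal when $S>0$. Thus $\phi$ need not be linear.

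**Example 4** (No finite-dimensional approximation). Let $\theta$ be the location of a jump of the density between two positive levels, or of a cusp. Under the conditions of Ibragimov and Has'minskii (1981), with a continuous positive prior, Assumption C holds with $K=\mathbb R$ and $Z$ bounded [Ghosh, Ghosal and Samanta (1994)]. The process $\log Z$ has jumps in the first case, and is a fractional Brownian motion with drift in the second. By (3), a function $S^T\phi-c$ is real analytic on each open half-line. Theorem 1 therefore shows that no closed family of finite topological dimension approximates these rescaled posteriors in total variation.

## 6. Asymptotic behaviour of the posterior for the power law

For the model (1), put $\mu=\gamma/(\gamma-1)$, $C_\gamma=\gamma\Gamma(-\gamma)>0$ and

$$S_n=-n^{-1/\gamma}\sum_{i=1}^n(Y_i-\mu).$$

By the generalised central limit theorem, $S_n$ converges to a totally skewed stable law of index $\gamma$.

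**Proposition 4.** *In the setting of Section 2, with $A_n=n^{1/\gamma}$, we have $\|F_n-f_{S_n}\|_1\to0$ in probability, where*

$$f_s(x)\propto x^{\alpha-1}\exp(sx-C_\gamma x^\gamma),\qquad x>0.$$

This is the stable type, with $\phi(x)=x\ge0$. The rate lies strictly between the rates $\sqrt n$ and $n$ of the two boundary regimes of Bochkina and Green. A lower credible limit for the cutoff $1/\theta$ is of order $n^{1/\gamma}$, the order of the largest observation. Limit experiments of this kind are known from one-sided testing [Janssen (1986)]. We include the proposition to show that the stable type occurs in a model in ordinary use.

## 7. Discussion

Under the conditions of Theorem 1, a finite-dimensional posterior limit is assembled from a homogeneous prior, a deterministic term, an operator-stable linear term and a bounded number of random constraints. The Gaussian, exponential and Gamma limits are instances of this one form. In the case of a common support, the only further source of randomness is a non-Gaussian operator-stable sum.

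The theorem has limits. It does not treat dependent data, a moving centre in place of $\theta^\star$, or random supports that violate Assumption G. Boundedness of $Z$ is used only in Lemma 2, to make products of likelihoods continuous in $L^1$, and we do not know how far it can be weakened. When $k-m\ge2$, part (c) bounds the number of active constraints without listing the possible systems of sets. Finally, we have described the possible limits but not their domains of attraction.

## Appendix: Proofs

### A.1. Proof of the main result

We use the following published results.

*Borsuk–Ulam theorem.* A continuous map from the unit sphere of $\mathbb R^{j+1}$ to $\mathbb R^l$, with $l\le j$, takes the same value at some pair of points $\pm z$.

*Operator-stable laws* [Sharpe (1969); Meerschaert and Scheffler (2001), Theorem 7.2.1]. Let $S\in\mathbb R^m$ be infinitely divisible and not concentrated on an affine hyperplane. Suppose that, for all $t>0$, its $t$th convolution power is a translate of the law of $t^{B^T}S$. Then the eigenvalues of $B$ have real parts at least $1/2$. The components of $S$ in the invariant subspaces for real part $1/2$ and for real part above $1/2$ are independent. The first is Gaussian, and the second has no Gaussian part. Moreover, $S$ has a Lebesgue density [Hudson (1980)].

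We also use two elementary facts.

(F1) If $u_n\propto v_n$, and $u_n\to u$ and $v_n\to v$ in measure with $u,v$ finite and not zero, then the constants of proportionality converge in $(0,\infty)$ and $u\propto v$.

(F2) Suppose that random elements of a separable metric space converge in distribution, and that the $n$th lies in a set $\mathcal A_n$ with probability tending to one. Then every point of the topological support of the limit law is a limit of points $a_n\in\mathcal A_n$.

For a block $I$ of observations, let $G_n^I$ be the density of the absolutely continuous part of the posterior of $x=A_n(\theta-\theta^\star)$ given that block. If $|I|/n\to t$, Assumptions R and C show that $G_n^I$ converges in distribution to the density proportional to $F\circ\delta_t$, whose support is $\delta_t^{-1}K$. Finitely many such densities are jointly tight, so they converge jointly along subsequences.

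**Proof of Lemma 1.** Take disjoint blocks $I_0,I_1,I_2$ of sizes $n,\lfloor\varepsilon n\rfloor,\lfloor\varepsilon n\rfloor$. Then

$$G_n^{I_0}\,G_n^{I_0\cup I_1\cup I_2}\propto G_n^{I_0\cup I_1}\,G_n^{I_0\cup I_2}.$$

For small $\varepsilon$, the set $K\cap\delta_{1+2\varepsilon}^{-1}K$ has positive measure. Passing to a joint limit by (F1) and (F2), and comparing supports, gives

$$K\cap\delta_{1+2\varepsilon}^{-1}K=\delta_{1+\varepsilon}^{-1}K.$$

Hence $\delta_sK\subseteq K$ for $s=1/(1+\varepsilon)$ and for $s=(1+2\varepsilon)/(1+\varepsilon)$. Together with $s=1$, these values cover a neighbourhood of $1$. It follows that $\delta_sK=K$ for all $s$. ∎

**Proof of Proposition 1.** Let $\nu$ be a probability measure equivalent to Lebesgue measure on $D$.

*Step 1: subsequential limits.* Fix $j\ge1$, and take disjoint blocks $I_1,I_2$ of size $\lfloor tn\rfloor$. On the set where the denominator is positive,

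$$q_n\propto G_n^{I_1}G_n^{I_2}/G_n^{I_1\cup I_2}.$$

Any subsequence has a further subsequence along which these three densities converge jointly. If $t$ is small enough, Assumption G shows that, with positive probability, the three limits are all positive on a set of $\nu$-measure greater than $1-2^{-j}$. Choose such a triple $(g_1,g_2,g_{12})$ in the topological support of the limit law, and call the set $D_j$. By (F2), there are constants $C_{n,j}$ with $q_n/C_{n,j}\to g_1g_2/g_{12}$ in measure on $D_j$.

Take a diagonal subsequence in $j$. Since $D_j\cap D_1$ has positive measure, (F1) shows that $C_{n,j}/C_{n,1}$ converges in $(0,\infty)$. Thus $q_n/C_{n,1}$ converges in measure on $D$ to some $q$ with $0<q<\infty$.

*Step 2: the product identity.* Along this subsequence, take disjoint blocks $I_1,\dots,I_N$ of sizes $\lfloor t_in\rfloor$, with union $I$. Then $G_n^I\propto q_n^{1-N}\prod_iG_n^{I_i}$ where $q_n>0$. The limiting supports of the $N$ blocks intersect in positive measure, because the dilates of their intersection increase to $D$. By (F1) and (F2), for independent copies $F^{(i)}$ of $F$ and $t=\sum_it_i$,

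$$q\prod_{i=1}^N\frac{F^{(i)}\circ\delta_{t_i}}{q}\quad\text{and}\quad F\circ\delta_t\quad\text{have the same law after normalisation.} \tag{5}$$

*Step 3: uniqueness and homogeneity.* For $x,x'\in D$, let $\mu_N$ be the law of

$$\log\frac{F(\delta_{1/N}x)\,q(x')}{F(\delta_{1/N}x')\,q(x)},$$

restricted to the event $\{x,x'\in\delta_NK\}$. For almost every pair $(x,x')$, (5) gives $\mu_1=\mu_N^{*N}$ for all $N$, and Assumption G shows that the mass of $\mu_N$ tends to one. Thus $\mu_1$ is a positive multiple of an infinitely divisible law. The convolution roots of such a law converge to the point mass at zero. Therefore, for almost every pair,

$$F(\delta_{1/N}x)/F(\delta_{1/N}x')\to q(x)/q(x')\quad\text{in probability}. \tag{6}$$

A positive function $q$ satisfying (5) is thus determined by the law of $F$, up to a constant factor. If $C_n$ is defined by $\int q_n/(C_n+q_n)\,d\nu=1/2$, it follows that the whole sequence $q_n/C_n$ converges.

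Replacing $x$ by $\delta_sx$ shows that $q\circ\delta_s$ also satisfies (5). So $q\circ\delta_s=a(s)q$, where $a$ is continuous and multiplicative. Hence $a(s)=s^d$. ∎

From now on, the conditions of Theorem 1 are in force. By (6), there is a sequence $\varepsilon_j\to0$ along which, almost surely, $\log Z\circ\delta_{\varepsilon_j}$ tends to zero in measure after subtraction of suitable constants. Call a density $f$ *typical* if:

- $h=\log(f/q)$ has this convergence property;
- the set $K(h)=\{f>0\}$ has the property in Assumption G;
- for some integer $J$, $f$ is in the topological support of the law of $F$ restricted to $\{F\le Jq\}$.

Almost surely $F$ is typical. Let $\mathcal H$ be the set of the corresponding functions $h$, with $h=-\infty$ outside $K(h)$.

**Lemma 2.** *Fix $h_1,\dots,h_N\in\mathcal H$, with repetitions allowed. For $t\in(0,\infty)^N$, put $|t|=\sum_it_i$ and $Q_t=\exp(\sum_ih_i\circ\delta_{t_i})$. There is a continuous map $T:(0,\infty)^N\to\mathbb R^{k+1}$ such that $T(t)=T(t')$ implies $|t|=|t'|$ and $Q_t\propto Q_{t'}$.*

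**Proof.** Choose one $J$ that serves for all the densities $qe^{h_i}$. On densities with $f_i\le Jq$, consider the map

$$(f_1,\dots,f_N,t)\mapsto q\prod_i(f_i/q)\circ\delta_{t_i}.$$

It is continuous into $L^1$. Indeed, $q\cdot(f_i/q)\circ\delta_{t_i}=t_i^{-d}f_i\circ\delta_{t_i}$ is continuous in $(f_i,t_i)$, and the other factors are bounded by $J$.

For fixed $t$ with $|t|=1$, (5) shows that the normalised product lies in $\mathcal F$ for almost every tuple of independent copies of $F$. Our typical tuple is a limit of such tuples satisfying $f_i\le Jq$, and its product is not zero. Since $\mathcal F$ is closed, the density $g_t\propto qQ_{t/|t|}$ belongs to $\mathcal F$ for every $t$. It is continuous in $t$. As $Q_t=Q_{t/|t|}\circ\delta_{|t|}$, the map $T(t)=(|t|,\tau(g_t))$ has the required properties. ∎

We next straighten a path by following many copies of it in succession. A related device was used for sums of continua by Banakh, Jabłońska and Jabłoński (2019). For $0<a<b$ and $z\in[-1,1]$, define

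$$t_l(z)=a+(b-a)\min\{1,(N(1+z)/2-l+1)_+\},\qquad l=1,\dots,N. \tag{7}$$

As $z$ increases, these times move from $a$ to $b$ one after another. Let $g$ be a continuous map from $[a,b]$ to a topological vector space. If $y=N(1+z)/2$ has fractional part $u$, then

$$\sum_lg(t_l(z))=Ng(a)+y\{g(b)-g(a)\}+\big[g(a+u(b-a))-(1-u)g(a)-ug(b)\big].$$

Consequently,

$$\sum_lg(t_l(z))-\sum_lg(t_l(-z))=Nz\{g(b)-g(a)\}+e, \tag{8}$$

where $e$ lies in a compact set that does not depend on $N$ or $z$.

**Lemma 3.** *Let $h_1,\dots,h_{k+2}\in\mathcal H$ and $b_1,\dots,b_{k+2}>0$. Then some nontrivial linear combination of the functions $h_i\circ\delta_{b_i}$ is constant on $U=\bigcap_i\delta_{b_i}^{-1}K(h_i)$.*

**Proof.** Fix $0<a<\min_ib_i$. For $t\le b_i$, the function $h_i\circ\delta_t$ is finite on $U$, by Assumption G. It is continuous in $t$ for convergence in measure on $U$.

For a unit vector $z\in\mathbb R^{k+2}$, take $N$ copies of each $h_i$, with times $t_l(z_i)$ given by (7) on $[a,b_i]$. Composing with the map $T$ of Lemma 2 gives a continuous map from the unit sphere to $\mathbb R^{k+1}$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm z^N$. The two corresponding products are proportional. Taking logarithms and using (8), we find that

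$$\sum_iz^N_i(h_i\circ\delta_{b_i}-h_i\circ\delta_a)+e_N/N$$

is constant on $U$. Here $e_N$ lies in a fixed compact set, so $e_N/N\to0$ in measure.

The constants form a closed subspace for convergence in measure. Hence, for a limit point $z$ of the $z^N$, the function $\sum_iz_i(h_i\circ\delta_{b_i}-h_i\circ\delta_a)$ is constant on $U$. Now put $a=\varepsilon_j$, let $j\to\infty$, and again take a limit point of the unit vectors. The terms $h_i\circ\delta_{\varepsilon_j}$ tend to zero modulo constants, and the lemma follows. ∎

Write $R_tg=g\circ\delta_t$. Say that $g:D\to\mathbb R$ has *finite type* if the functions $R_tg$ span a finite-dimensional space. Such functions form a vector space. The next lemma adapts the classical description of finite-dimensional translation-invariant spaces [Anselone and Korevaar (1964)].

**Lemma 4.** *(i) If $g$ has finite type and vanishes on a set $U$ such that $\delta_tU$ increases to $D$, then $g=0$.*

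*(ii) Every $h\in\mathcal H$ agrees on $K(h)$ with a unique function $\bar h$ of finite type.*

*(iii) The space $V$ spanned by the constants and all the functions $R_t\bar h$ has dimension at most $k+2$.*

**Proof.** (i) On the span of the dilates of $g$, the operators $R_t$ form a continuous one-parameter matrix group. So $t\mapsto R_tg$ is real analytic. Fix $s$. For $t\le1/s$, the function $R_tg$ belongs to the linear subspace of functions that vanish on $\delta_sU$. By analyticity the same holds for $t=1$. Now let $s\to\infty$.

(ii) Write $K_0=K(h)$. Let $V_h$ be the space of functions on $K_0$ spanned by $1$ and the restrictions of $h\circ\delta_t$ for $t\le1$. It is finite dimensional by Lemma 3. Since $\delta_tK_0\subseteq K_0$ for $t\le1$, the operators $R_t$, $t\le1$, form a continuous semigroup on $V_h$. They are invertible for $t$ near $1$, and hence for all $t\le1$.

For $v\in V_h$, define

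$$\bar v=(R_t^{-1}v)\circ\delta_t\quad\text{on }\delta_t^{-1}K_0,\qquad t\le1.$$

These definitions agree. Indeed, for $s\le t$, on $\delta_t^{-1}K_0$ we have

$$(R_s^{-1}v)\circ\delta_s=(R_{s/t}R_s^{-1}v)\circ\delta_t=(R_t^{-1}v)\circ\delta_t.$$

Thus $v\mapsto\bar v$ is a linear extension to $D$, and $\overline{R_tv}=\bar v\circ\delta_t$ for $t\le1$. Its finite-dimensional range is mapped onto itself by $R_t$ for $t\le1$, and so for every $t$. Hence $\bar h$ has finite type. Uniqueness follows from (i).

(iii) By (i), each relation in Lemma 3 extends to $D$. So any $k+2$ of the functions $R_t\bar h$ are linearly dependent modulo constants. ∎

**Proof of Theorem 1.** *The representation, and parts (a) and (b).* Let $X\in V/\mathbb R$ be the class, modulo constants, of the extension of $\log Z$. By Lemma 4(i), $X$ is determined by $F$. It is measurable because this correspondence has a Borel graph. By (5), the homogeneity of $q$ and Lemma 4(i), independent copies satisfy

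$$\Big(\sum_iR_{t_i}X_i,\ \bigcap_i\delta_{t_i}^{-1}K_i\Big)\overset d=(R_tX,\ \delta_t^{-1}K),\qquad t=\sum_it_i. \tag{9}$$

Let $-c+V_0$ be the smallest affine subspace that carries $X$, where $V_0$ is linear of dimension $m$. The affine hull of an independent sum is the sum of the affine hulls, so (9) gives $R_{s+t}V_0=R_sV_0+R_tV_0$. These three spaces have the same dimension, and therefore $R_tV_0=V_0$ for all $t$. Likewise $R_{s+t}c=R_sc+R_tc$ modulo $V_0$. By continuity, $R_tc=tc$ modulo $V_0$.

Choose a basis $\phi$ of $V_0$ and write $X=S^T\phi-c$. This gives (2), and it gives (3) modulo constants. By construction $S$ is not concentrated on an affine hyperplane. Since

$$R_tX=(t^{B^T}S-\beta(t))^T\phi-tc,$$

relation (9) implies (4). It also shows that the laws of $t^{B^T}S-\beta(t)$ form a continuous convolution semigroup. The result on operator-stable laws now gives the rest of (b).

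The generator of $R_t$ on the span of $1,\phi,c$ annihilates the constants. Its eigenvalues on the quotient by the constants are those of $B$, together with $1$ if $c\notin V_0$. None is zero. The range of the generator is therefore an invariant complement of the constants. Choosing $\phi$ and $c$ in this complement makes (3) exact.

The generator sends $c$ to $c+\beta'(1)^T\phi$. If $1$ is not an eigenvalue of $B$, put $a=(I-B^T)^{-1}\beta'(1)$, and replace $c$ by $c+a^T\phi$ and $S$ by $S+a$. Then $\beta=0$.

*The bound on $m$, and part (c).* Call a finite collection of subsets of $D$ *irredundant* if omitting any one of them enlarges the intersection. We prove that, for $r\ge0$,

$$\text{if the sets }\delta_{b_i}^{-1}K(h_i),\ i=1,\dots,r,\text{ are irredundant, then }m+r\le k. \tag{10}$$

Here $h_i\in\mathcal H$ and $b_i>0$ are arbitrary. Taking $r=0$ gives $m\le k$. Applying (10) to a minimal subcollection of $K_1,\dots,K_N$ with the same intersection gives (c).

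For a set $U$ whose dilates increase to $D$, define its gauge by

$$\rho_U(x)=\inf\{t\in\mathbb Q,\ t>0:x\in\delta_tU\}.$$

It is finite on $D$. Continuity of dilation in measure gives $\delta_tU=\{\rho_U<t\}=\{\rho_U\le t\}$ for each $t>0$. The gauge of $\bigcap_i\delta_{t_i}^{-1}U_i$ is $\max_it_i\rho_{U_i}$.

Let $\rho_i$ be the gauge of $K(h_i)$. By irredundancy, there is $\eta\in(0,1)$ such that each set

$$U_i=\Big\{(1-\eta)b_i\rho_i>1>(1+\eta)\max_{j\ne i}b_j\rho_j\Big\}$$

has positive measure, an empty maximum being zero.

Choose $h'_0,\dots,h'_m\in\mathcal H$ whose classes $X'_0,\dots,X'_m$ are affinely independent points of $-c+V_0$. Let $\rho'_j$ be the gauge of $K(h'_j)$. Take $b>0$ so small that each set $U_i'=U_i\cap\{b\max_j\rho'_j<1\}$ has positive measure.

The vectors $(R_bX'_j,b)$ in $(V/\mathbb R)\times\mathbb R$ are linearly independent. Also $R_aX'_j\to0$ as $a\to0$, since the relevant eigenvalues have positive real parts. We can therefore fix $a\in(0,b)$ such that the vectors

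$$v_j=(R_bX'_j-R_aX'_j,\ b-a),\qquad j=0,\dots,m,$$

are linearly independent.

For a unit vector $(z,z')\in\mathbb R^r\times\mathbb R^{m+1}$, form the product in Lemma 2 from one copy of each $h_i$ at time $b_i(1+\eta z_i)$, and $N$ copies of each $h'_j$ at the times $t_l(z'_j)$ of (7). Suppose that $m+r\ge k+1$. By the Borsuk–Ulam theorem, some pair $\pm(z,z')$ gives proportional products with equal total times.

The two products have the same support, and hence the same gauge. On $U_i'$ their gauges are $b_i(1+\eta z_i)\rho_i$ and $b_i(1-\eta z_i)\rho_i$, and $\rho_i>0$ there. Thus $z=0$ and $|z'|=1$.

By Lemma 4(i), the logarithms of the two products define the same element of $V/\mathbb R$. The contributions of the $h_i$ cancel because $z=0$. Applying (8) to the paths $t\mapsto(R_tX'_j,t)$ shows that $N\sum_jz'_jv_j$ is bounded uniformly in $N$. This is impossible for large $N$, since $|z'|=1$ and the $v_j$ are linearly independent. This proves (10). ∎

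### A.2. Auxiliary results

**Proof of Corollary 1.** By Lemma 1, $K=D$. The case $m=0$ is immediate, so let $m\ge1$. Since $S$ has a density, it lies almost surely in the interior $O$ of the convex set $\{s:\int qe^{s^T\phi-c}<\infty\}$. On $O$, the map $s\mapsto f_s$ is continuous into $L^1$. Its inverse is continuous because $1,\phi_1,\dots,\phi_m$ are linearly independent.

By the same independence, the matrix $\Phi$ with rows $(\phi(x_j)-\phi(x_0))^T$, $j=1,\dots,m$, is invertible on a set of configurations $\mathbf x=(x_0,\dots,x_m)$ of positive measure. For such a configuration, put $\theta_j=\theta^\star+A_n^{-1}x_j$ and

$$s_n(y)=\Phi^{-1}\Big(\log\frac{L(\theta_j,y)}{L(\theta_0,y)}+\frac{c(x_j)-c(x_0)}n\Big)_{j=1}^m,$$

with $s_n(y)=0$ if one of these likelihood factors vanishes.

First draw $\mathbf x$ from an absolutely continuous law on this set, independently of the data. Since $Z_n\propto F_n/q_n$ where $q_n>0$, Assumption C, Proposition 1 and (2) show that $(F_n,S_n)$ converges in distribution to $(f_S,S)$. Hence $S_n\in O$ with probability tending to one, and $\|F_n-f_{S_n}\|_1\to0$ in probability. By Fubini's theorem, the same holds for some nonrandom sequence of configurations. For that sequence $f_{S_n}$ converges in distribution to $f_S$, and so $S_n$ converges to $S$. ∎

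**Proof of Corollary 2.** If $m=1$, then $K=D$ by Theorem 1(c). Writing $B=1/\gamma$, relations (3) and (4) give cases 2 and 3. In case 2, $\beta=0$ forces $\mathbb ES=0$, and we rescale $\phi$ to obtain unit variance.

Suppose that $m=0$, so that $c$ has degree one. First let $K=D$ almost surely. The measure $\pi_\infty(dx)=q(x)\,dx$ satisfies $\pi_\infty(\delta_tU)=t^\lambda\pi_\infty(U)$, where $\lambda=d+\operatorname{tr}H$. The set $\{c\le0\}$ is invariant under dilation, and it has finite measure because $e^{-c}$ is integrable. If its measure were positive, it would carry an absolutely continuous probability measure invariant under $\delta_t$. That is impossible because $\delta_t\to0$ as $t\to0$. Thus $c>0$, and $\pi_\infty\{c\le u\}=u^\lambda\pi_\infty\{c\le1\}$. This forces $\lambda>0$ and gives case 1.

Finally, let $K\ne D$ with positive probability. By (10), any two dilates of typical supports are nested. So if $\rho$ and $\rho'$ are nonzero typical gauges, the closed sets $\{s:s\rho\le\rho'\}$ and $\{s:s\rho\ge\rho'\}$ cover $(0,\infty)$. Both are nonempty, so they meet, and $\rho\propto\rho'$. Hence $K=\{\psi<W\}$ for a fixed $\psi$ of degree one and a random $W\in(0,\infty]$. Relation (4) gives $\mathbb P(W>u)=\mathbb P(W>u/N)^N$ for all $u$ and $N$. Thus $W$ is exponential, and rescaling $\psi$ gives case 4. ∎

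**Proof of Proposition 2.** Write $\Lambda_n=e^{r_n}C_nF_n/q_n$ where $q_n>0$. By Assumption C and Proposition 1, the logarithms of $F_n(x_n)$ and $q_n(x_n)/C_n$ are $O_P(1)$. Hence $r_n=O_P(1)$. Every subsequential limit of $\Lambda_n$ therefore has the form $e^\xi Z^0$, where $\xi$ is a limit of $r_n$ minus $\log\int qZ^0$. The set $\mathcal N$ of all possible laws of $\xi$ is tight.

Consider one such subsequence, and split $Nn$ observations into $N$ blocks. The likelihood ratios multiply. By (3), the product $\prod_iZ_i^0$ is exactly of the form $Z^0\circ\delta_N$, with no extra constant factor. So the law of $\xi_1+\dots+\xi_N$ belongs to $\mathcal N$ for every $N$. The convolution powers of a law on $\mathbb R$ are tight only if it is the point mass at zero. Hence $\xi=0$, which proves the convergence. Since $\mathbb E\Lambda_n(x)\le1$, Fatou's lemma gives $\mathbb EZ^0\le1$ almost everywhere.

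If $K=D$, the convex set $\{s:\mathbb Ee^{s^TS}<\infty\}$ contains $0$, and it contains $\phi(x)$ for almost every $x$. Under the additional condition it has no supporting hyperplane at $0$, so $0$ is an interior point. Then $S$ has finite variance. By (4), the central limit theorem and convergence of types, $S$ is Gaussian. Thus $\beta=0$, and (9) gives $\mathbb ES=0$ and $t^{B^T}\Sigma t^B=t\Sigma$. The function $\kappa=c-\frac12\phi^T\Sigma\phi$ therefore has degree one. It is nonnegative because $e^{-\kappa}=\mathbb EZ^0\le1$. ∎

**Proof of Proposition 3.** Let $Y_i=(S_i,K_i)$, and let $L(\theta,Y_i)=Z_i^0(\theta)$, in a jointly measurable version. Take the prior $q(\theta)\,d\theta$ and $\theta^\star=0$. By (3) and (4), $\prod_{i\le n}Z^0_i$ has the law of $Z^0\circ\delta_n$. Since $q$ is homogeneous, $F_n$ has the law (2).

If $\mathbb EZ^0\le1$, set $L(\theta,\cdot)=1$ at $\theta=0$ and on the null set where this inequality fails. Regard $L(\theta,\cdot)$ as a subprobability density with respect to $P$, and put the missing mass on one additional sample point. The resulting model is correctly specified and has the same posterior almost surely. ∎

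**Proof of Proposition 4.** As $\theta\downarrow0$,

$$M(\theta)-1+\mu\theta=\gamma\theta^\gamma\int_\theta^\infty(e^{-u}-1+u)u^{-1-\gamma}\,du\sim C_\gamma\theta^\gamma.$$

Hence $\log\Lambda_n(x)=S_nx-c_n(x)$, where

$$c_n(x)=n\{\log M(xn^{-1/\gamma})+\mu xn^{-1/\gamma}\}\to C_\gamma x^\gamma.$$

Each $c_n$ is nonnegative and convex, with $c_n(0)=0$. Given $R>0$, choose $x_0$ with $C_\gamma x_0^{\gamma-1}>R+2$. For large $n$, convexity gives $c_n(x)\ge(R+1)x$ for all $x\ge x_0$. By dominated convergence,

$$\sup_{|s|\le R}\int_0^\infty x^{\alpha-1}e^{sx}\,\big|\pi_0(xn^{-1/\gamma})e^{-c_n(x)}-\pi_0(0)e^{-C_\gamma x^\gamma}\big|\,dx\to0.$$

The limiting normalising constants are bounded away from zero for $|s|\le R$. Since $S_n$ is tight, the result follows. ∎
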